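# Rate-Constrained Linear Classification and Ranking in Quasi-Polynomial Time under Log-Concave Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often judged by the rates at which they predict positive on subsets of the data. Examples include Precision at K, precision at a fixed recall, and constraints on coverage, fairness and churn. Quantile surrogates make such objectives trainable, but do not guarantee a near-optimal classifier.

We give an approximation scheme for these problems when the classifier is linear and the features in $\mathbb R^d$ have a log-concave density. The labels and subsets are arbitrary. Given $m$ subsets of probability at least $\rho$, the algorithm lists linear scores using $(2dm)^{\mathrm{poly}(\log(1/\rho\zeta)/\epsilon)}$ time and samples. Every linear score is matched by one on the list: at every threshold and on every subset, their positive and negative rates agree within a factor $1\pm\epsilon$, up to an additive $\zeta$. In particular, precision among the top $\tau$ fraction can be maximized to within $\epsilon$ in time $(2d)^{\mathrm{poly}(\log(1/\tau)/\epsilon)}$. For statistical query algorithms, an exponent of order at least $\log(1/\tau)$ is necessary. The stated running times use the recent proof of the Kannan–Lovász–Simonovits conjecture.

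## 1 Introduction

A screening program that can follow up one case in a thousand needs a score whose top thousandth is as pure as possible. It may also need to treat several groups evenly and to stay close to a model already in use. Each requirement concerns a *rate*: the fraction of some subset of the data that is predicted positive [13].

Mackey, Luo and Eban [23] observed that one rate constraint can be removed by setting the threshold to a quantile of the scores, and they minimize the resulting surrogate by gradient descent. Their method performs well in experiments. Its convergence guarantee covers a convex upper bound on the surrogate, which leaves the underlying question open: can a classifier be found efficiently that is nearly optimal for the constrained problem itself?

Some assumption on the features is needed, and log-concavity is the standard one in agnostic learning. However, the usual guarantees are at the wrong scale. To determine precision among the top $\tau$ fraction within $\epsilon$, an additive learner needs error $\epsilon\tau$, which puts a power of $1/\tau$ in the exponent of $d$. A learner whose excess error is a small multiple of the optimal error does not help either. When $\tau$ is far below the fraction of positives, that multiple can exceed the mass of the whole selected set.

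We obtain guarantees at the scale of the rates themselves, for linear classifiers with log-concave features and arbitrary labels.

First, we compute in quasi-polynomial time a list of linear scores that reproduces the rates of every linear score, with small relative error above a chosen floor $\zeta$. One member of the list does so at all thresholds and on all $m$ subsets at once. For fixed accuracy and minimum subset probability, the cost is polynomial in $d$ and $m$.

Second, we deduce approximation schemes for general rate constraints, precision at a fixed recall, and Precision@K. Each returns one deterministic linear classifier. The first two meet their constraints up to a small relative error, with the additive floor in the first. For Precision@K, the exponent of $d$ falls from polynomial to polylogarithmic in $1/\tau$.

Finally, we show that quasi-polynomial cost is unavoidable for statistical query algorithms, and that the problem is NP-hard if the groups are Gaussian with unrelated covariances.

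The results are theoretical. The polynomial in the exponent has large degree, and we do not propose the algorithm for practical use.

## 2 Related Work

Surrogates for rate-based metrics are studied in [5, 12, 13, 16, 23], and [18] extends threshold substitution to several constraints. The guarantees in this line concern surrogate objectives or generalization. Lagrangian methods [1, 6] give guarantees on the true rates, but in general return randomized mixtures, and need an optimization oracle to compete with the best classifier.

Polynomial regression [15] learns halfspaces agnostically to additive error, with a nonlinear output. Under Gaussian features the output can be made linear [8, 26]. Constant-factor approximations of the error are known under log-concave features [2, 28]. Factors near one are known for spherical or Gaussian features [7, 8, 19].

The closest result is that of Diakonikolas, Kane and Ma [10]. They reach error $(1+c)\mathrm{OPT}+\zeta$ under any log-concave distribution, also after conditioning on an event, in time quasi-polynomial in $1/\zeta$. Their hypothesis is built by boosting and is not linear. Their guarantee controls the total error, so it does not determine precision on a set much smaller than $c\cdot\mathrm{OPT}$.

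Several of our ideas come from this literature. Guessing update directions from moment tensors on thin slabs is due to [9] and is used in [11], both for Gaussian features and restricted label noise. Replacing the unexplained part of a score by Gaussian noise appears in [8, 19]. Isoperimetry is used to bound moment discrepancies in [10]. The Taylor tensors in Lemma 5 are central to [4], which also bounds one flattening of the cumulants. Random contraction is a standard tool in tensor decomposition [22], and deriving relative tail bounds from cumulants is classical [24].

Our new step is a dichotomy that combines these tools. Either the unknown part of a score can be guessed, or it is Gaussian far into the tails on every group. In the second case it can be exchanged for a random direction.

## 3 Matching Rates at Every Threshold

A linear classifier $(w,\theta)$, with $w\neq0$, predicts positive when $w\cdot x>\theta$. We can sample from distributions $P_1,\dots,P_m$ on $\mathbb R^d$, called *groups*.

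**Definition 3.1.** The *rate* of $(w,\theta)$ on group $i$ is $r_i(w,\theta)=P_i(w\cdot x>\theta)$. The *churn* $\mathrm{ch}_i(w,w',\theta)$ is the $P_i$-probability that $(w,\theta)$ and $(w',\theta)$ predict differently.

**Definition 3.2.** Let $M,\psi\ge1$. A distribution $P$ is *$(M,\psi)$-regular* if $P\le M\nu$ for some probability measure $\nu$ such that:

- **(R1)** $|\mathbb E_\nu x|\le1$ and $\|\mathrm{Cov}(\nu)-I\|_F\le1/2$.
- **(R2)** $\mathrm{Var}_\nu f\le\psi^2\,\mathbb E_\nu|\nabla f|^2$ for all locally Lipschitz $f\in L^2(\nu)$.
- **(R3)** Under $\nu$, the density of $v\cdot x$ is at most $2$ for every unit vector $v$.

The measure $\nu$ may differ between groups, and the algorithm has no access to it. We count real arithmetic operations, and allow Gaussian sampling and singular value decompositions at polynomial cost.

**Theorem 1.** *Let $P_1,\dots,P_m$ be $(M,\psi)$-regular, let $\epsilon,\zeta\in(0,1/4]$, and put $D=\psi\log(M/\zeta)/\epsilon$. Given these parameters, an algorithm using $(2dm)^{D^{O(1)}}$ time and samples outputs a list $W$ of nonzero vectors with the following property. With probability at least $0.99$, for every unit vector $w$ there is $w'\in W$ such that*

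$$|r_i(w',\theta)-r_i(w,\theta)|\le\epsilon\,\mathrm{ch}_i(w,w',\theta)+\zeta\qquad\text{for all } i \text{ and all }\theta. \tag{1}$$

Writing $r,r'$ for the two rates, the churn is at most $2\min(r,1-r)+|r'-r|$. So (1) implies

$$|r'-r|\le3\epsilon\min(r,1-r)+2\zeta. \tag{2}$$

**The log-concave setting.** Suppose that $x$ has an unknown log-concave density. Let $P_i$ be its law given an observable event of probability at least $\rho$. These events may depend arbitrarily on the features, labels and other attributes.

Whitening with $\mathrm{poly}(d)$ samples makes the feature law $\nu$ satisfy (R1) with probability $0.99$, by Chebyshev's inequality. It does not change the class of linear classifiers. Then (R3) holds, because a log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ [21].

The Kannan–Lovász–Simonovits conjecture has been proved in [4, Theorem 1.1], using a criterion of Song and Zhang. It states that every log-concave $\nu$ satisfies (R2) with $\psi^2=C\|\mathrm{Cov}(\nu)\|_{op}$ for a universal $C$. Hence the groups are $(1/\rho,O(1))$-regular.

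Theorem 1 itself does not depend on [4]. Using the earlier bound $\psi^2=O(\log 2d)$ of [17] instead would multiply the exponents below by a power of $\log 2d$.

### 3.1 General rate constraints

Coverage, recall, group parity and churn against a fixed model are linear conditions on the rate vector $r=(r_1,\dots,r_m)$. Let $\mathcal F\subseteq[0,1]^m$ be a polytope and $G$ a linear objective, and consider

$$\max_{w,\theta}\;G(r(w,\theta))\quad\text{subject to}\quad r(w,\theta)\in\mathcal F. \tag{3}$$

**Corollary 1.** *In the log-concave setting, let $\epsilon,\zeta\in(0,1/4]$ and suppose (3) is feasible. With probability $0.9$ one can find a linear classifier $(w',\theta')$ and a point $\bar r\in\mathcal F$ such that $G(\bar r)$ is at least the value of (3) and*

$$|r_i(w',\theta')-\bar r_i|\le\epsilon\min(\bar r_i,1-\bar r_i)+\zeta\qquad\text{for all } i.$$

*This takes $(2dm)^{(\log(1/\rho\zeta)/\epsilon)^{O(1)}}$ samples, operations and linear programs over $\mathcal F$.*

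*Proof.* Apply Theorem 1 with $\epsilon/3$ and $\zeta/4$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, a fresh sample gives empirical rates $\hat r_i$ within $\zeta/4$ of the true ones, for all $i$, all $w'\in W$ and all thresholds.

For each $w'$ and each empirically distinct threshold, maximize $G(\bar r)$ over $\bar r\in\mathcal F$ subject to

$$|\hat r_i-\bar r_i|\le\epsilon\min(\bar r_i,1-\bar r_i)+3\zeta/4\qquad\text{for all } i.$$

This is a linear program. By (2), the rate vector of every feasible classifier is admissible in one of these programs. Return the best solution. ∎

### 3.2 Precision at a fixed recall

**Corollary 2.** *Suppose $x$ has a log-concave density and $\Pr(y=1)\ge\rho$. Let $c\in(0,1)$ and $\epsilon\in(0,1/4]$, and let $p^*$ be the supremum of precision over linear classifiers with recall $c$. In time $(2d)^{(\log(2/\rho c)/\epsilon)^{O(1)}}$, with probability $0.9$, one can find a linear classifier with recall at least $(1-\epsilon)c$ and precision at least $(1-\epsilon)p^*$.*

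*Proof.* Take two groups, the positives and the whole population, with rates $r_+$ and $r_X$. Precision equals $\Pr(y=1)\,r_+/r_X$. Use Corollary 1, with accuracies $\epsilon/4$ and $\epsilon\rho c/4$, to minimize $r_X$ subject to $r_+=c$. The infimum $r_X^*$ is at least $\rho c$. So the output has $r_+\ge(1-\epsilon/2)c$ and $r_X\le(1+\epsilon/2)r_X^*$. ∎

### 3.3 Precision at a fixed predicted positive rate

Let $q(w,1-t)$ be the $(1-t)$-quantile of $w\cdot x$. The population form of Precision@K is

$$\mathrm{Prec}_t(w)=\Pr\big(y=1\mid w\cdot x>q(w,1-t)\big).$$

**Corollary 3.** *Suppose $x$ has a log-concave density, the labels are arbitrary, and $\epsilon,\tau\in(0,1/4]$. In time $(2d)^{(\log(1/\tau)/\epsilon)^{O(1)}}$, with probability $0.9$, one can compute:*

1. *a list containing, for every $w\ne0$, some $w'$ with $|\mathrm{Prec}_t(w')-\mathrm{Prec}_t(w)|\le\epsilon$ for all $t\in[\tau,1)$;*
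2. *a vector $\hat w$ with $\mathrm{Prec}_\tau(\hat w)\ge\sup_w\mathrm{Prec}_\tau(w)-\epsilon$.*

*Proof.* Let group 1 be the population. Let group 2 be defined by the event $B$ that $y=1$ or an independent fair coin shows heads. Then $\Pr(B)\ge1/2$, and the true positive mass of a classifier is $TP=2\Pr(B)r_2-r_1$.

Apply Theorem 1 with $\epsilon'=\epsilon/26$ and $\zeta=\epsilon'\tau$, and set $\theta=q(w,1-t)$. Since $\Pr(B)r_2\le r_1=t$, inequality (2) shows that replacing $w$ by $w'$ changes each of $r_1$ and $\Pr(B)r_2$ by at most $5\epsilon't$. So $TP$ changes by at most $15\epsilon't$. Moving the threshold to $q(w',1-t)$ changes it by at most $5\epsilon't$ more. This proves part 1 with error $20\epsilon'$.

By the DKW inequality, a fresh sample estimates $r_1$ and $TP$ within $\epsilon'\tau$ for all listed scores and all thresholds. A threshold whose empirical rate is within $\epsilon'\tau$ of $t$ then gives $\mathrm{Prec}_t$ within $3\epsilon'$. The listed score with the best estimate satisfies part 2. ∎

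The same selection maximizes, within $\epsilon$, any weighted average of precisions at depths $t\ge\tau$.

## 4 Searching for a Matching Score

Suppose we hold an approximation $u$ to an unknown unit vector $w$, and write $w=u+\sigma v$ with $|v|=1$. On a thin slab where $u\cdot x$ is almost constant, the ranking is decided by $v\cdot x$. We therefore examine how far each group is from Gaussian on each slab.

### 4.1 Cumulant probes

For a symmetric tensor $T$ of order $j$, let $T[a]$ be its contraction with a vector $a$, and $T[a^j]$ its full contraction. For $j\ge2$, let $\|T\|_*$ be the largest operator norm of $T$ flattened to a $d^b\times d^{j-b}$ matrix, over $1\le b<j$. Then

$$\|T[v]\|_F\le\|T\|_*\le\|T\|_F\qquad\text{for unit } v.$$

We write $\|T\|$ for $\|T\|_F$ when $j\le2$, and for $\|T\|_*$ when $j\ge3$.

**Definition 4.1.** The *excess cumulants* of $P$ are the symmetric tensors $K_j(P)$ in the expansion

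$$\log\mathbb E_Pe^{\alpha\cdot x}-\tfrac12|\alpha|^2=\sum_{j\ge1}K_j(P)[\alpha^j].$$

They all vanish for the standard Gaussian. We use the following parameters:

$$\epsilon_1=\frac{\epsilon}{2\cdot10^5},\quad\delta=\frac{\epsilon_1}3,\quad s_0=\sqrt{2\log\tfrac1\zeta},\quad k=2\Big\lceil\Big(\frac{12(s_0+2)}{\delta}\Big)^2\Big\rceil,\quad\eta=\frac{\delta}{16\sqrt k},$$

$$\sigma_0=\Big(\frac{\zeta}{7M}\Big)^2,\quad\Delta=\frac{\eta\sigma_0}2,\quad R_0=\sqrt{\frac{12M}\zeta},\quad J=\Big\lceil\frac{2R_0}\Delta\Big\rceil,\quad\ell=\log\frac{MJ}\zeta,$$

$$L=\lceil32\ell\psi/\eta\rceil,\quad Q=3L^3,\quad\gamma=Q^{-2},\quad N=\lceil11\gamma^{-2}\log(1/\sigma_0)\rceil.$$

Each of $k$, $1/\eta$, $\log(1/\sigma_0)$, $\ell$, $Q$ and $N$ is $D^{O(1)}$.

Cover $[-R_0,R_0)$ by $J$ consecutive intervals of the form $I=[t,t+\Delta)$.

**Definition 4.2.** A *cell* of $u$ is a conditional distribution $P_i(\,\cdot\mid u\cdot x\in I)$. It is *heavy* if $P_i(u\cdot x\in I)\ge\zeta/J$. A unit vector $v$ is *visible from $u$* if $|K_j(P)[v^j]|>\eta^j$ for some heavy cell $P$ and some $j\le k$.

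Two randomized procedures look for visible directions.

**Probe$(T)$.** For $T$ of order $j$, choose $s$ uniformly from $\{0,\dots,j-1\}$. Contract $T$ with $s$ independent standard Gaussian vectors, and flatten the result to a matrix with $d$ rows. Return one of its leading $\min(d,Q^2)$ left singular vectors, uniformly at random.

**Guess$(u)$.** Choose a group $i$, an interval $I$ and an order $j\le k$ uniformly. Draw $(2d)^{D^{O(1)}}$ fresh points from $P_i$ and keep those with $u\cdot x\in I$. Compute the excess cumulant $\hat K_j$ of their empirical distribution, or take zero if none remain. Return Probe$(\hat K_j)$.

### 4.2 Random search with cumulant probes

> **Algorithm 1** (one trial)
>
> 1. Add a uniformly random unit vector to $W$, and set $u\leftarrow0$.
> 2. Repeat $N$ times:
>    - Draw $v'$ uniformly from the unit sphere, and $\lambda,\lambda'$ uniformly from $[-1,1]$.
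>    - Add $u+\lambda'v'$ to $W$.
>    - Set $u\leftarrow u+\lambda\,\mathrm{Guess}(u)$, and add $u$ to $W$.

The algorithm of Theorem 1 collects the outputs of $(2dm)^{D^{O(1)}}$ independent trials.

## 5 Approximation Bounds

Theorem 1 follows from three lemmas, in which the groups are $(M,\psi)$-regular. The remaining proofs are in the Appendix.

**Lemma 1 (Exchange).** *Let $|u|\le2$ and $\sigma\ge\sigma_0$. Let $v,v'$ be unit vectors with $|v\cdot v'|\le0.02$. Suppose none of $v$, $v'$ and $(v\pm v')/|v\pm v'|$ is visible from $u$. Then $w=u+\sigma v$ and $w'=u+\sigma v'$ satisfy (1) with $5\zeta$ in place of $\zeta$.*

**Lemma 2 (Guessing).** *If $v$ is visible from $u$, then $z=\mathrm{Guess}(u)$ satisfies $|z\cdot v|\ge\gamma$ with probability at least*

$$p=(2d)^{-10k^2Q^4}/(2mJk).$$

**Lemma 3 (Perturbation).** *If $a\ne0$ and $|a-b|\le\sigma_0|a|$, then $\mathrm{ch}_i(a,b,\theta)\le\zeta$ for all $i$ and $\theta$.*

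Lemma 1 rests on a normal approximation with relative error. Let $\bar\Phi$ be the standard Gaussian upper tail.

**Lemma 4.** *Let $Z$ be a real random variable whose Laplace transform is finite near zero and whose excess cumulants satisfy $|K_j|\le\eta^j$ for $j\le k$. If $|Y-Z|\le\eta$ almost surely, then*

$$|\Pr(Y>s)-\bar\Phi(s)|\le\epsilon_1\bar\Phi(|s|)+\zeta\qquad\text{for all } s\in\mathbb R.$$

Lemma 2 rests on the next two lemmas. The first depends only logarithmically on the density ratio, which is what makes rare cells affordable.

**Lemma 5.** *If $\nu$ satisfies (R1) and (R2), and $P\le e^\ell\nu$ with $\ell\ge2$, then $\|K_j(P)\|\le(8\ell\psi)^j$ for all $j\ge1$.*

The second turns a signal that is exponentially small in the order $j$ into a correlation that does not depend on $j$.

**Lemma 6.** *Let $T\neq0$ be symmetric of order $j$, and let $v$ be a unit vector with $|T[v^j]|\ge L^{-j}\|T\|$. Then $z=\mathrm{Probe}(T)$ satisfies $|z\cdot v|\ge Q^{-2}$ with probability at least $(2d)^{-10j^2Q^4}$.*

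## 6 Lower Bounds

A statistical query asks for the mean of a function of $(x,y)$ with values in $[-1,1]$. The answer may be off by a given tolerance. The next proposition adapts the moment-matching constructions of [9, 11] to precision.

**Proposition 1.** *Fix $\tau\in(0,1/4]$, let $b=\lfloor\log_9(1/4\tau)\rfloor$, and let $d$ be large. Suppose a statistical query algorithm with tolerance $\sqrt2\,d^{-(b+1)/8}$ maximizes $\mathrm{Prec}_\tau$ within $1/4$ with probability $2/3$, for standard Gaussian features and arbitrary labels. Then it makes $2^{d^{\Omega(1)}}$ queries.*

It is also not enough that each group be log-concave separately.

**Proposition 2.** *Suppose the groups are centered Gaussians with arbitrary, possibly singular, covariances. It is NP-hard to distinguish whether some linear classifier has all rates in $[0.15,0.16]$, or none has all rates in $[0.1,0.2]$.*

## 7 Conclusion

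Under log-concave features, rate-constrained linear classification admits a quasi-polynomial approximation scheme whose error scales with the rates, for arbitrary labels and many constraints.

Two gaps remain. The exponent for Precision@K is a large power of $\log(1/\tau)$, while the lower bound is linear in it. The analysis is also specific to linear scores, whereas quantile surrogates apply to any model.

## Appendix A. Proofs

### Proof of Theorem 1

We prove (1) with $9\zeta$ in place of $\zeta$, which suffices after rescaling $\zeta$. Perturbing either vector in (1) as in Lemma 3 changes its rate and the churn by at most $\zeta$. It therefore adds at most $2\zeta$ to the additive term.

Fix a unit vector $w$, and call $w'$ a *match* if (1) holds with $7\zeta$. By Lemma 3, every vector within $\sigma_0$ of $w$ is a match. We show that one trial lists a match with probability at least $p_*=(2dm)^{-D^{O(1)}}$.

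**Small dimension.** Suppose $d<8\gamma^{-2}\log(16/p)$, so that $d\le D^{O(1)}\log(2dm)$. The sphere has a $\sigma_0$-net of size at most $(3/\sigma_0)^d$. So the vector in step 1 is a match with probability at least $(\sigma_0/3)^d$, which is enough.

**Large dimension.** Otherwise, the spherical cap bound [3] gives, for every unit $z$,

$$\Pr_{v'}(|z\cdot v'|\ge\gamma/2)\le2e^{-d\gamma^2/8}\le p/8. \tag{4}$$

Consider a round that begins with $w=u+\sigma v$, where $|v|=1$ and $\sigma_0<\sigma\le1$. Then $|u|\le2$. For $z=\mathrm{Guess}(u)$ and a unit vector $a$, put

$$\omega(a)=\Pr_z(|z\cdot a|\ge\gamma/2).$$

We claim that, with probability at least $p_1=p\gamma\sigma_0/16$, the round either lists a match or multiplies $\sigma^2$ by at most $1-3\gamma^2/16$.

*Case 1: $\omega(v)\ge p/2$.* With probability at least $p/2$, the number $c=\sigma\,z\cdot v$ satisfies $\gamma\sigma/2\le|c|\le1$. Given this, $\lambda$ lies between $c/2$ and $c$ with probability at least $\gamma\sigma_0/8$. In that event

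$$|\sigma v-\lambda z|^2=\sigma^2-c^2+(c-\lambda)^2\le(1-3\gamma^2/16)\sigma^2.$$

*Case 2: $\omega(v)<p/2$.* By (4), $\mathbb E\,\omega(v')\le p/8$. So $\omega(v')<p/2$ with probability at least $3/4$. Also by (4), $|v\cdot v'|<\gamma/2\le0.02$ with probability at least $7/8$. Both events are invariant under $v'\mapsto-v'$. Hence, with probability at least $5/16$, both hold and $u\cdot v'\ge0$.

Fix such a $v'$, and let $a$ be any of the four vectors in Lemma 1. If $|z\cdot a|\ge\gamma$, then $|z\cdot v|\ge\gamma/2$ or $|z\cdot v'|\ge\gamma/2$. This has probability less than $p$, so $a$ is not visible, by Lemma 2. Thus Lemma 1 applies to $u+\sigma v'$.

Since $u\cdot v'\ge0$, we have $|u+\sigma v'|\ge\max(|u|,\sigma)\ge1/2$. With probability at least $\sigma_0/4$ we have $|\lambda'-\sigma|\le\sigma_0/2$, and then $u+\lambda'v'$ is a match by Lemma 3. The total probability is at least $5\sigma_0/64\ge p_1$, which proves the claim.

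A trial starts with $\sigma=1$. After at most $N$ consecutive reductions we have $\sigma\le\sigma_0$, and the listed vector $u$ is a match. So the trial succeeds with probability at least $p_1^N=(2dm)^{-D^{O(1)}}$.

**All vectors at once.** Run $\lceil(d\log(3/\sigma_0)+5)/p_*\rceil$ trials. With probability at least $0.99$, every point of a $\sigma_0$-net of the sphere has a match. Lemma 3 extends this to all unit vectors, with additive term $9\zeta$. The listed vectors are almost surely nonzero, and each trial costs $(2dm)^{D^{O(1)}}$. ∎

### Proof of Lemma 1

Fix a heavy cell with interval $[t,t+\Delta)$, and take probabilities in this cell. Put

$$Y=\frac{w\cdot x-t}\sigma,\qquad Y'=\frac{w'\cdot x-t}\sigma,\qquad s=\frac{\theta-t}\sigma,\qquad\Psi=\bar\Phi(|s|).$$

Then $Y-v\cdot x=Y'-v'\cdot x\in[0,\eta/2]$, and $1.96\le|v\pm v'|^2\le2.04$. So Lemma 4 applies to $Y$, $Y'$ and $(Y\pm Y')/|v\pm v'|$.

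Let $\chi$ be the probability that exactly one of $Y,Y'$ exceeds $s$. We bound it from below, using $\epsilon_1\le0.1$.

Suppose $s\ge1$. If both variables exceed $s$, then $(Y+Y')/|v+v'|>1.4s$. Since $e^{s^2/2}\bar\Phi(s)$ is decreasing, $\bar\Phi(1.4s)\le0.62\Psi$. Hence

$$\chi\ge2(0.9\Psi-\zeta)-2(1.1\cdot0.62\,\Psi+\zeta)\ge0.4\Psi-4\zeta.$$

The case $s\le-1$ is the same, using lower tails.

Suppose $|s|<1$. If $Y-Y'>6$ and the two predictions agree, then $Y>5$ or $Y'\le-5$. Hence

$$\chi\ge0.9\,\bar\Phi(4.3)-2.2\,\bar\Phi(5)-3\zeta\ge5\cdot10^{-6}-3\zeta.$$

As $\Psi\le1/2$, in every case $\Psi\le10^5(\chi+4\zeta)$. Therefore

$$|\Pr(Y>s)-\Pr(Y'>s)|\le2\epsilon_1\Psi+2\zeta\le\epsilon\chi+3\zeta.$$

Sum this over the heavy cells of group $i$, weighted by their masses. The other cells have total mass at most $\zeta$. By (R1), $\mathbb E_\nu(a\cdot x)^2\le3|a|^2$ for all $a$, so $P_i(|u\cdot x|\ge R_0)\le12M/R_0^2=\zeta$. The additive terms total $5\zeta$. ∎

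### Proof of Lemma 2

With probability at least $1/(mJk)$, Guess selects a heavy cell $P$ and an order $j$ that witness visibility. This cell satisfies $P\le e^\ell\nu$, where $\nu$ is the measure dominating its group.

Inequality (6) below gives $\mathbb E_P|x_l|^t\le e^\ell(1+t\psi)^t$ for every coordinate $x_l$ and every $t\ge2$. Each cumulant entry is a sum of at most $k^k$ products of at most $k$ moments, with coefficients at most $k!$ in absolute value. The cell has mass at least $e^{-\ell}$. So, by Chebyshev's inequality, $(2d)^{D^{O(1)}}$ samples give $\|\hat K_j-K_j(P)\|_F\le\eta^j/2$ with probability at least $1/2$.

In that event $|\hat K_j[v^j]|\ge\eta^j/2$, and Lemma 5 gives $\|\hat K_j\|\le2(8\ell\psi)^j$. The ratio is at least $L^{-j}$, so Lemma 6 applies. ∎

### Proof of Lemma 3

Scale $a,b,\theta$ so that $|a|=1$, and put $t=\sqrt{\sigma_0}$. The predictions can differ only if $|a\cdot x-\theta|\le t$ or $|(a-b)\cdot x|>t$. By (R3) and (R1), this has $\nu$-probability at most $4t+3\sigma_0^2/t^2\le7t=\zeta/M$. ∎

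### Proof of Lemma 4

Let $\xi$ be standard normal, and let $H_j$ be the monic Hermite polynomials orthogonal for its law.

**Nonnegative polynomials.** Near $t=0$ we have

$$\sum_{j\ge0}\mathbb EH_j(Z)\frac{t^j}{j!}=\exp\Big(\sum_{j\ge1}K_jt^j\Big).$$

There are $2^{j-1}$ compositions of $j$, so $|\mathbb EH_j(Z)|/j!\le(2\eta)^j$ for $1\le j\le k$.

Let $f\ge0$ be a polynomial of degree at most $k$. Gauss–Hermite quadrature at the zeros of $H_{k+1}$ has positive weights and is exact for $f$ and $fH_j$. The zeros of $H_1,\dots,H_{k+1}$ lie in $[-2\sqrt k,2\sqrt k]$, so $|H_j|\le(4\sqrt k)^j$ at every node. Hence

$$|\mathbb Ef(\xi)H_j(\xi)|\le(4\sqrt k)^j\,\mathbb Ef(\xi).$$

Expanding $f=\sum_j\mathbb E[f(\xi)H_j(\xi)]H_j/j!$ now gives

$$|\mathbb Ef(Z)-\mathbb Ef(\xi)|\le\mathbb Ef(\xi)\sum_{j\ge1}(8\eta\sqrt k)^j\le\delta\,\mathbb Ef(\xi). \tag{5}$$

**Tails at the nodes.** Let $n=k/2$. Let $z_1<\dots<z_n$ be the zeros of $H_n$, and let $\Sigma_i$ be the total quadrature weight of $z_i,\dots,z_n$. The Markov–Stieltjes construction [25, §3.411] gives polynomials of degree at most $2n-2$ with

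$$f_i^-\le\mathbf 1_{(z_i,\infty)}\le\mathbf 1_{[z_i,\infty)}\le f_i^+,$$

each equal to the adjacent indicator at all nodes. Thus $\mathbb Ef_i^+(\xi)=\Sigma_i$ and $\mathbb Ef_i^-(\xi)=\Sigma_{i+1}$, and so $\Sigma_{i+1}\le\bar\Phi(z_i)\le\Sigma_i$.

Apply (5) to $f_i^+$ and to $f_i^+-f_i^-$. For $1<i<n$ this gives

$$\Pr(Z\ge z_i)\le(1+\delta)\Sigma_i\le(1+\delta)\bar\Phi(z_{i-1}),$$

$$\Pr(Z>z_i)\ge\Sigma_{i+1}-2\delta\Sigma_i\ge\bar\Phi(z_{i+1})-2\delta\bar\Phi(z_{i-1}).$$

**All thresholds.** The function $F(t)=H_n(t)e^{-t^2/4}$ solves $F''+(n+\frac12-\frac{t^2}4)F=0$. By Sturm's comparison theorem, every open interval of length $h=4/\sqrt n$ in $[-\sqrt n,\sqrt n]$ contains a node. Note that $\eta\le h$.

For $0\le s\le s_0$, use one node in $[s-2h,s-h]$ and one in $[s+h,s+2h]$ to get

$$\bar\Phi(s+3h)-2\delta\bar\Phi(s)\le\Pr(Y>s)\le\Pr(Y\ge s)\le(1+\delta)\bar\Phi(s-3h).$$

We have $|(\log\bar\Phi)'(t)|\le|t|+1$ and $3h(s_0+2)\le\delta$. So $\bar\Phi(s\pm3h)/\bar\Phi(s)\in[e^{-\delta},e^\delta]$, and both probabilities lie within a factor $1\pm3\delta=1\pm\epsilon_1$ of $\bar\Phi(s)$.

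Applying this to $-Y$ and $-Z$ covers $-s_0\le s\le0$. For $|s|>s_0$, the claim follows from monotonicity and $\bar\Phi(s_0)\le\zeta/2$. ∎

### Proof of Lemma 5

By (R2), $\nu$ has exponential tails [14]. So $\Lambda(\alpha)=\log\mathbb E_\nu e^{\alpha\cdot x}$ is analytic near zero. Write $\|\cdot\|_t$ for the $L^t$ norm of the Euclidean length.

**A moment inequality.** Let $F$ be a vector-valued polynomial with $\mathbb E_\nu F=0$, and let $t\ge2$. Under $\nu\otimes\nu$, which also satisfies (R2), put $U=F(x)-F(x')$. The map $|U|^{t/2-1}U$ has mean zero by symmetry. Applying (R2) to its coordinates, and then Hölder's inequality, gives

$$\|U\|_t^t\le\frac{\psi^2t^2}4\,\mathbb E\Big[|U|^{t-2}\big(|\nabla F(x)|^2+|\nabla F(x')|^2\big)\Big]\le\frac{\psi^2t^2}2\|U\|_t^{t-2}\|\nabla F\|_t^2.$$

Jensen's inequality gives $\|F\|_t\le\|U\|_t$, so

$$\|F\|_t\le t\psi\|\nabla F\|_t. \tag{6}$$

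**Appell polynomials.** Define symmetric tensors $A_j(x)$ by

$$e^{\alpha\cdot x-\Lambda(\alpha)}=\sum_{j\ge0}A_j(x)[\alpha^j].$$

Then $A_0=1$ and $\mathbb E_\nu A_j=0$ for $j\ge1$. Also $\nabla_xA_j(x)[\alpha^j]=\alpha\,A_{j-1}(x)[\alpha^{j-1}]$.

The tensors $\alpha^{\otimes j}$ span the symmetric tensors. So for symmetric $S$ of order $j\ge1$, the polynomial $\langle S,A_j\rangle$ has centered derivatives of orders $0,\dots,j-1$, and its $j$th derivative is $S$. Applying (6) $j$ times gives

$$\|\langle S,A_j\rangle\|_t\le(t\psi)^j\|S\|_F. \tag{7}$$

Symmetrization extends (7) to all tensors $S$.

**Comparing $P$ with $\nu$.** Let $B_j=\mathbb E_PA_j$. For any $f$,

$$|\mathbb E_Pf|\le(\mathbb E_P|f|^\ell)^{1/\ell}\le e\|f\|_{L^\ell(\nu)}.$$

So (7) gives $\|B_j\|_F\le(3\ell\psi)^j$. Now

$$\log\mathbb E_Pe^{\alpha\cdot x}-\Lambda(\alpha)=\log\Big(1+\sum_{j\ge1}B_j[\alpha^j]\Big).$$

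The part of degree $j$ on the right is a sum over compositions of $j$. Each term is a symmetrized tensor product of the $B$'s, with a coefficient of absolute value at most one. Hence

$$\|K_j(P)-K_j(\nu)\|_F\le(6\ell\psi)^j. \tag{8}$$

**The cumulants of $\nu$.** For $j\le2$, (R1) gives $\|K_j(\nu)\|_F\le1$.

For $a,b\ge1$, view $\Gamma_{ab}=\mathbb E_\nu A_aA_b^\top$ as a $d^a\times d^b$ matrix. By (7) and the Cauchy–Schwarz inequality, $\|\Gamma_{ab}\|_{op}\le(2\psi)^{a+b}$. Multiplying two generating functions and averaging gives

$$\Lambda(\alpha+\beta)-\Lambda(\alpha)-\Lambda(\beta)=\log\Big(1+\sum_{a,b\ge1}(\alpha^{\otimes a})^\top\Gamma_{ab}\,\beta^{\otimes b}\Big).$$

Compare the terms of bidegree $(a,b)$, where $a+b=j\ge3$. On the left is $\binom ja$ times the $d^a\times d^b$ flattening of $K_j(\nu)$. On the right is a sum of at most $2^j$ Kronecker products of the $\Gamma$'s, with coefficients of absolute value at most one. Each product has operator norm at most $(2\psi)^j$.

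The two matrices agree after orthogonal projection onto symmetric tensors on both sides. This projection fixes the left matrix and does not increase the norm of the right one. Hence $\|K_j(\nu)\|_*\le(4\psi)^j$. Adding (8) and using $\ell\ge2$ completes the proof. ∎

### Proof of Lemma 6

**A matrix fact.** Let $X,Y$ be matrices with $d$ rows, and let $\varphi>0$. Suppose

$$\|X\|_F\le\varphi,\qquad\|Y\|_{op}\le\varphi/Q,\qquad|v^\top(X+Y)|\ge3\varphi/Q. \tag{9}$$

By Weyl's inequality, the $l$th singular value of $X+Y$ is at most $\varphi/\sqrt l+\varphi/Q$. If $z_l$ are the left singular vectors, then

$$\frac{9\varphi^2}{Q^2}\le4\varphi^2\sum_{l\le Q^2}(z_l\cdot v)^2+\frac{4\varphi^2}{Q^2}.$$

So $|z_l\cdot v|\ge Q^{-2}$ for some $l\le Q^2$.

For $j\le2$, condition (9) holds with $X=T$, $Y=0$ and $\varphi=\|T\|_F$. Probe then succeeds with probability at least $1/(jQ^2)$. From now on assume $j\ge3$ and $\|T\|_*=1$.

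**One contraction.** We use the following bound [27, Theorem 1.5]. Let $C_l$ be fixed $d_1\times d_2$ matrices such that $\sum_lC_lC_l^\top$ and $\sum_lC_l^\top C_l$ have operator norm at most $V$. For independent standard normals $\xi_l$,

$$\Pr\Big(\Big\|\sum_l\xi_lC_l\Big\|_{op}\ge t\Big)\le(d_1+d_2)e^{-t^2/2V}.$$

Let $S\ne0$ be symmetric of order $n$, where $3\le n\le j$. Write a standard Gaussian vector as $g=\xi v+g^\perp$ with $g^\perp\perp v$.

Each flattening of $S[g^\perp]$ is a Gaussian series as above. Placing its coefficient matrices side by side, or stacking them, gives a submatrix of a flattening of $S$ in a rotated basis. So we may take $V=\|S\|_*^2$. A union bound over the flattenings gives

$$\|S[g^\perp]\|_*\le\sqrt{8j\log2d}\;\|S\|_*,$$

except with probability at most $2jd^j(2d)^{-4j}\le1/8$. This event is invariant under $g^\perp\mapsto-g^\perp$. So, with probability at least $7/16$, it holds and $S[g^\perp][v^{n-1}]\cdot S[v^n]\ge0$.

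Put $R=Q^2\sqrt{8j\log2d}$. Independently, $\xi\ge R$ with probability at least $e^{-R^2}$. Thus, with probability at least $e^{-R^2}/4$, the tensor $S'=S[g]/\xi$ satisfies

$$S'=S[v]+E,\qquad\|E\|_*\le\|S\|_*/Q^2,\qquad|S'[v^{n-1}]|\ge|S[v^n]|. \tag{10}$$

**Iteration.** Imagine that the Gaussian vectors are drawn before Probe chooses $s$. Suppose (10) holds for the first $j-2$ contractions. Up to positive scalars, which do not affect singular vectors, they produce

$$T_0=T,\qquad T_t=T_{t-1}[v]+E_t\quad(1\le t\le j-2).$$

Put $\varphi_t=(3/Q)^{t-1}=L^{-3(t-1)}$. Then $\|T_0[v]\|_F\le1=\varphi_1$, while

$$\|T_{j-2}[v]\|_F\ge|T_{j-2}[v^2]|\ge L^{-j}\ge L^{-3(j-2)}=\varphi_{j-1}.$$

So there is a least $s\in\{1,\dots,j-2\}$ with $\|T_s[v]\|_F\ge\varphi_{s+1}$. For $1\le t\le s$ we have $\|T_{t-1}[v]\|_F\le\varphi_t$.

In the same range, $\|E_t\|_*\le\varphi_t/Q$. This holds for $t=1$ by (10). If it holds for some $t<s$, then $\|T_t\|_*\le2\varphi_t$, and (10) gives $\|E_{t+1}\|_*\le2\varphi_t/Q^2\le\varphi_{t+1}/Q$.

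Hence the flattening of $T_s$ satisfies (9), with $X=T_{s-1}[v]$, $Y=E_s$ and $\varphi=\varphi_s$. Probe chooses this $s$ and a suitable singular vector with probability at least $1/(jQ^2)$. The overall probability is at least

$$\frac{(2d)^{-8j^2Q^4}}{4^j\,jQ^2}\ge(2d)^{-10j^2Q^4}.\qquad∎$$

### Proof of Proposition 1

Let $\bar\Phi(t)=\tau$, and let $\xi$ be standard normal. For a polynomial $h$ of degree at most $b$, Gaussian hypercontractivity gives $\|h\|_2\le3^b\|h\|_1$. Hence

$$\mathbb E|h(\xi)|\mathbf 1_{\xi>t}\le\sqrt\tau\,3^b\|h\|_1\le\|h\|_1/2,$$

and so $|\mathbb Eh(\xi)\mathbf 1_{\xi>t}|\le\mathbb E|h(\xi)|\mathbf 1_{\xi\le t}$. By the Hahn–Banach theorem, there is $f:\mathbb R\to[-1,1]$ that equals $1$ on $(t,\infty)$ and is orthogonal to all such $h$.

For a unit vector $v$, give the labels $y\in\{\pm1\}$ the conditional mean $f_v(x)=f(v\cdot x)$. Then $\mathrm{Prec}_\tau(v)=1$.

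Choose $n=2^{d^{\Omega(1)}}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The Hermite expansion of $f$ gives $|\mathbb Ef_vf_{v'}|\le\kappa:=d^{-(b+1)/4}$ for distinct members. Suppose a function bounded by one has absolute correlation at least $\sqrt{2\kappa}$ with $n'$ of the $f_v$. The Cauchy–Schwarz inequality gives $2\kappa n'^2\le n'+\kappa n'^2$, so $n'\le1/\kappa$.

Answer every query as if $y$ were an independent fair coin. Each answer is valid for all but $1/\kappa$ of the vectors $v$. A unit output $\hat w$ has

$$\mathrm{Prec}_\tau(\hat w)=\frac12+\frac1{2\tau}\mathbb E\big[f_v\mathbf 1_{\hat w\cdot x>t}\big].$$

For large $d$, this is below $3/4$ for all but $1/\kappa$ of the vectors. So an algorithm making $n_0$ queries succeeds on a random member with probability at most $(n_0+1)/(\kappa n)$. ∎

### Proof of Proposition 2

It is NP-hard to decide whether $\{1,\dots,d\}$ can be two-colored so that no triple in a given family is monochromatic [20]. Let $a$ range over the standard basis vectors and the indicator vectors of the triples. For each $a$, form the group $N(0,aa^\top)$.

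A valid coloring $w\in\{\pm1\}^d$ has $|a\cdot w|=1$ for every $a$. With $\theta=1$, all rates equal $\bar\Phi(1)\in[0.15,0.16]$.

Conversely, suppose all rates of $(w,\theta)$ lie in $[0.1,0.2]$. Then every $a\cdot w$ is nonzero and $\theta/|a\cdot w|\in[0.84,1.29]$. So the numbers $|a\cdot w|$ lie within a factor of two of each other. A triple on which $w$ has constant sign would have $|a\cdot w|\ge3\min_l|w_l|$. Hence the signs of $w$ form a valid coloring. ∎
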